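\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\bu}{\mathbf u}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\left[\!\left[#1\right]\!\right]}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\title[Prevention against contagion with memory]{Self-protection and self-insurance against supercritical contagion with memory via a spectral approach}
\author{Claude}
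\date{Autonomous unpublished manuscript}

\begin{abstract}
We study long-run optimal prevention, under exponential or linear utility, when claims follow a marked Hawkes process that is supercritical without self-protection. Marks are bounded, self-protection has a convex cost and a log-convex impact, and the kernel is any integrable function with a bounded rate of decay. Delayed and power-law kernels are allowed, so in general there is no finite-dimensional Markov state. If the baseline intensity exceeds an explicit level, we determine the optimal cost as the scale $\varepsilon$ of a single claim tends to zero. It equals the cost of making the process critical plus a term of order $\sqrt\varepsilon$, whose coefficient we find exactly. The memory of the process enters through one Szeg\H o-type integral, and risk aversion acts as an increase of the baseline. We construct asymptotically optimal strategies from a linear filter of past claims, and prove the matching lower bound over all strategies in a general filtration. The same integral gives a sufficient condition for dynamic prevention to cost less than the critical effort.
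\end{abstract}

\maketitle

\section{Introduction}

An agent exposed to losses can make them rarer, by self-protection, or smaller, by self-insurance. The distinction goes back to \cite{eb}, and it matters most when losses are contagious. Reducing the damage of an infection or a cyber incident saves part of one claim, whereas avoiding it also saves all the claims it would have triggered. If a claim triggers $n>1$ others on average, permanent self-protection is unavoidable. The classical prescription is to reduce the intensity by a factor slightly larger than $n$. We ask how much better one can do by reacting to the claims, and how one should react.

For compound Poisson losses, prevention is studied in \cite{gau,bhk,ks}. Self-protection with jump clusters is treated in \cite{bccs}. Our starting point is the work of Ceci and Cretarola \cite{cc}, who formulate the joint problem of self-protection and self-insurance in a general filtration and characterize its value by a backward stochastic differential equation. Their explicit strategies require a Markov intensity that does not jump with the claims, which excludes contagion. For controlled self-exciting processes there are maximum principles \cite{ed}, dynamic programming results \cite{dp} and learning algorithms \cite{bmy}. We know of no formula in this literature for the optimal cost of prevention under a non-exponential kernel. A static analysis of the cost of suppressing an epidemic with imported cases is given in \cite{jb}.

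In this paper we obtain such a formula in the framework of \cite{cc}, with zero interest, for a long horizon and claims of small scale $\varepsilon$. We use the log-convexity condition on self-protection that appears in \cite[Section 5]{cc}. Marks are bounded, and the integrable kernel $h$ only has to make $e^{\alpha t}h(t)$ nondecreasing for some $\alpha$. For a baseline $\beta$ above an explicit level and without self-insurance, the minimal certainty-equivalent cost per unit of time is
\[
k_c+2\sqrt{\kappa\,\bar z\,\varepsilon\,\big(\beta/n-v\Sigma+v\eta\kappa\big)}+o(\sqrt\varepsilon).
\]
Here $k_c$ and $\kappa$ are the cost and the marginal cost of the critical effort, $\varepsilon\bar z$ is the mean claim, $2v$ is the normalized second moment of the excitation marks, and $\eta$ is the risk aversion. The constant $\Sigma$ is the integral \eqref{Sigma}. For exponential impact and linear cost,
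\[
\Sigma=-\frac1{2\pi}\int_\R\log\Big(1-\frac{|\widehat h(\omega)|^2}{n^2}\Big)\ud\omega .
\]
Theorem \ref{main} gives the general statement, including self-insurance. It also shows that if $\beta/n-v\Sigma+v\eta\kappa<0$, then for small claims dynamic prevention costs less than $k_c$, which no constant effort achieves. In general a bounded interval of baselines lies between the two cases and remains open.

The proof rests on a decomposition of the cost into $k_c$ and nonnegative terms. Its deterministic ancestors are the log-convexity inequalities for the spectral radius in \cite{kin,fk}. At high claim rates these terms reduce to a quadratic problem, which we solve by the classical Wiener--Hopf method \cite{whi}; the integral displayed above is known as an entropy in $H^\infty$ control \cite{mg}. Quadratic approximations of Markov control problems with small noise are also classical \cite{fle}. In our problem the state is infinite-dimensional, the limiting system is critical, and the horizon tends to infinity first. We therefore do not expand a value function. Instead we regress an arbitrary good strategy on the past noise, and show that the regression kernel is admissible for the quadratic problem.

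The paper is organized as follows. Section \ref{sec:model} introduces the model. Section \ref{sec:main} solves the quadratic problem, proves the lower bound, constructs the strategies, and gives the main result with examples. Section \ref{sec:econ} discusses the consequences for prevention. The upper bound is proved in Appendix \ref{app}.

\section{Modeling framework}\label{sec:model}

Let $(\Omega,\mathcal F,\PP^0;\mathbb F)$ be a filtered probability space satisfying the usual hypotheses. It carries a nonexplosive marked point process $(T_i,Z_i)_{i\ge1}$ with counting process $N$ and $\mathbb F$-compensator $\lambda_tF(\mathrm dz)\ud t$, where
\[
\lambda_t=\beta+\sum_{T_i<t}\ell(Z_i)\,h(t-T_i),\qquad \beta>0 .
\]
Nothing else is assumed about $\mathbb F$. The distribution $F$ on $(0,\infty)$ has bounded support and mean $\bar z$. The function $\ell\ge0$ is bounded and normalized by $\int\ell\ud F=1$, and we put $v=\frac12\int\ell^2\ud F$. Kernels defined on $[0,\infty)$ are extended by zero to negative times. We write $\widehat f(\omega)=\int e^{-i\omega t}f(t)\ud t$, and $\|\cdot\|$ for the norm of $L^2(0,\infty)$.

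\begin{assumption}\label{a1}
The kernel $h\ge0$ is right-continuous, $n:=\int_0^\infty h(t)\ud t\in(1,\infty)$, and $e^{\alpha t}h(t)$ is nondecreasing for some $\alpha>0$.
\end{assumption}

Setting $\mu(\mathrm ds)=(n\alpha)^{-1}e^{-\alpha s}\,\mathrm d(e^{\alpha s}h(s))$, we have
\[
h(t)=n\int_{[0,t]}\alpha e^{-\alpha(t-s)}\mu(\mathrm ds),
\]
and integration shows that $\mu$ is a probability measure on $[0,\infty)$. Define
\begin{equation}\label{U}
b=\frac\beta n,\qquad U_t=\sum_{T_i\le t}\alpha\,\ell(Z_i)e^{-\alpha(t-T_i)},\quad t\in\R .
\end{equation}
Then $\lambda_t=n\big(b+(\mu*U)_t\big)$ for almost every $t$.

A prevention effort is an $\mathbb F$-predictable process $\bu=(u^{(1)},u^{(2)})$ with values in $[0,\bar u_1]\times[0,\bar u_2]$. It multiplies the claim intensity by $\gamma_1(u^{(1)}_t)$ and the claim size by $\gamma_2(u^{(2)}_t)$, at the cost $c_1(u^{(1)}_t)+c_2(u^{(2)}_t)$ per unit of time. The $\gamma_i$ are continuous, nonincreasing and strictly positive, with $\gamma_i(0)=1$. The $c_i$ are continuous and nondecreasing, with $c_i(0)=0$.

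\begin{assumption}\label{a2}
The functions $c_1$ and $\log\gamma_1$ are convex and of class $C^2$, with $c_1'>0$ and $\gamma_1'<0$ on $(0,\bar u_1)$. Moreover $n_0:=n\gamma_1(\bar u_1)<1$.
\end{assumption}

Assumptions \ref{a1} and \ref{a2} are in force throughout. We measure self-protection by
\[
x=\log\big(n\gamma_1(u^{(1)})\big)\in[\log n_0,\log n]
\]
and write $k(x)=c_1(u^{(1)})$. The function $k$ is convex and decreasing, and $k(\log n)=0$. The \emph{critical effort} is $x=0$. We put
\[
k_c=k(0)>0,\qquad \kappa=-k'(0)>0,\qquad \vartheta=k''(0)/\kappa\ge0,\qquad B(x)=k(x)-k_c+\kappa x\ge0 .
\]

\begin{proposition}\label{gir}
Let $\psi(t,z)>0$ be a bounded predictable field and let $T>0$. The Dol\'eans-Dade exponential $L$ that changes the compensator into $\psi(t,z)\lambda_tF(\mathrm dz)\ud t$ is a martingale on $[0,T]$. Under $L_T\cdot\PP^0$, the variable $N_T$ has moments of all orders.
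\end{proposition}

\begin{proof}
We have $\lambda_t\le C(1+N_{t-})$, so $L$ stopped at $T_j$ is a martingale on $[0,T]$. Under the corresponding measure, Gronwall's lemma bounds each moment of $N_{T\wedge T_j}$ uniformly in $j$. Hence $\E^{\PP^0}[L_T\one_{\{T_j>T\}}]\ge1-C/j$, and both claims follow as $j\to\infty$.
\end{proof}

Let $\PP^\bu$ be the measure on $\mathcal F_T$ obtained with $\psi=\gamma_1(u^{(1)})$. Under $\PP^\bu$ the claims arrive at rate $r_t=\gamma_1(u^{(1)}_t)\lambda_t$. A claim with mark $z$ has monetary size $\varepsilon z$, so the wealth lost up to time $T$ is
\[
C^\bu_T=\int_0^T\big(k(x_t)+c_2(u^{(2)}_t)\big)\ud t+\varepsilon\sum_{T_i\le T}\gamma_2(u^{(2)}_{T_i})Z_i .
\]
An agent with constant absolute risk aversion $\eta\ge0$ minimizes
\[
\rho_T(\bu)=\frac1{\eta T}\log\E^{\PP^\bu}\big[e^{\eta C_T^\bu}\big],
\]
which is read as $\E^{\PP^\bu}[C^\bu_T]/T$ if $\eta=0$. The lower and upper long-run values are
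\[
\rho^-(\varepsilon)=\liminf_{T\to\infty}\inf_\bu\rho_T(\bu)\ \le\ \rho^+(\varepsilon)=\inf_\bu\limsup_{T\to\infty}\rho_T(\bu).
\]

\section{The optimization problem with a spectral approach}\label{sec:main}

Let $H=\widehat h/n=\widehat\mu\,\alpha/(\alpha+i\omega)$ and define
\begin{equation}\label{Sigma}
S=\frac{1-|H|^2+\vartheta|1-H|^2}{1+\vartheta},\qquad
\Sigma=-\frac1{2\pi}\int_\R\big((1+\vartheta)\log S+2\vartheta\Re H\big)\ud\omega .
\end{equation}
The integral converges absolutely. Indeed $(1+\vartheta)S\ge\omega^2/(\alpha^2+\omega^2)$, and the integrand is $O(|H|^2)$ at infinity. The \emph{effective baseline} is
\begin{equation}\label{A}
A=b-v(\Sigma-\eta\kappa).
\end{equation}
When $A>0$ we set
\begin{equation}\label{m}
m_\varepsilon=\min_{u\in[0,\bar u_2]}\Big\{c_2(u)+2\sqrt{\kappa A\bar z\,\varepsilon\,\gamma_2(u)}\Big\}.
\end{equation}
The ratio $m_\varepsilon/\sqrt\varepsilon$ lies between two positive constants that do not depend on $c_2$.

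We first identify $\Sigma$ with the value of a deterministic problem. Let $\mathcal G$ be the class of locally absolutely continuous functions $g$ on $[0,\infty)$ with $g(0)=1$ and $g'\in L^2(0,\infty)$. Let $\mathcal G_c$ consist of its smooth elements with compact support. One should think of $g$ as the response of $\log U$ to a unit surprise in the claims. Put
\[
\cE(g)=\Big\|\frac{g'}\alpha\Big\|^2+\vartheta\Big\|\frac{g'}\alpha+g-\mu*g\Big\|^2+\int\|g(\cdot-s)-\mu*g\|^2\mu(\mathrm ds),
\]
where the middle term is omitted if $\vartheta=0$.

\begin{proposition}\label{quad}
We have $\inf_{\mathcal G}\cE=\inf_{\mathcal G_c}\cE=\cE_*:=(\alpha-\Sigma)/\alpha^2$. In particular $\Sigma\le\alpha$.
\end{proposition}

\begin{proof}
Let $g\in\mathcal G$ with $\cE(g)<\infty$. Its Laplace transform has boundary values $\widehat g=(1+\widehat{g'})/(i\omega)$. The last term of $\cE(g)$ equals $\frac12\iint\|g(\cdot-s)-g(\cdot-s')\|^2\mu(\mathrm ds)\mu(\mathrm ds')$, so Plancherel's theorem gives
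\[
2\pi\cE(g)=\int_\R\Big(|\widehat{g'}/\alpha|^2+\vartheta\,|\widehat{g'}/\alpha+(1-\widehat\mu)\widehat g|^2+(1-|\widehat\mu|^2)|\widehat g|^2\Big)\ud\omega .
\]
For $\delta>0$ let $g_\delta\in\mathcal G\cap L^2$ solve $g_\delta'+\delta g_\delta=g'$. Then $\widehat g_\delta=\widehat g\,i\omega/(i\omega+\delta)$. By dominated convergence, $\delta g_\delta\to0$ in $L^2$ and $\cE(g_\delta)\to\cE(g)$ as $\delta\to0$. Moreover $\mathcal G_c$ is dense in $\mathcal G\cap L^2$ for the norm $\|g\|+\|g'\|$, for which $\cE$ is continuous. It therefore suffices to minimize over $\mathcal G\cap L^2$.

For such $g$ put $f=g+g'/\alpha$. Since $\int_0^\infty gg'=-1/2$,
\[
\cE(g)=\frac1\alpha+\|f\|^2-\|\mu*g\|^2+\vartheta\|f-\mu*g\|^2 .
\]
Let $\mathcal H^p$ denote the Hardy spaces of the right half-plane. The function $X=1+\alpha\widehat f=(\alpha+i\omega)\widehat g$ ranges over $1+\mathcal H^2$, and
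\begin{equation}\label{EX}
\alpha^2\cE(g)=\alpha+\frac1{2\pi}\int_\R\big(|X-1|^2-|HX|^2+\vartheta|(1-H)X-1|^2\big)\ud\omega .
\end{equation}
The function $\log S$ is square integrable and bounded above. Choose $\Lambda\in\mathcal H^2$ with $2\Re\Lambda=\log S$ on the boundary. Then $\Phi=e^\Lambda$ is a bounded outer function with $|\Phi|^2=S$. Since $\Re\Lambda$ is bounded above, $\Phi-1\in\mathcal H^2$ and $\Phi-1-\Lambda\in\mathcal H^1$. Expanding the squares, the integrand of \eqref{EX} equals
\[
(1+\vartheta)|\Phi X-1|^2+2\Re\Big[\big((1+\vartheta)(\Phi-1)+\vartheta H\big)X\Big].
\]
The expression in square brackets differs from $(1+\vartheta)\Lambda+\vartheta H$ by an element of $\mathcal H^1$, and such elements have integral zero. Hence
\begin{equation}\label{square}
\alpha^2\cE(g)=\alpha-\Sigma+\frac{1+\vartheta}{2\pi}\int_\R|\Phi X-1|^2\ud\omega .
\end{equation}
By the Beurling--Lax theorem \cite{lax}, $\Phi\mathcal H^2$ is dense in $\mathcal H^2$ when $\Phi$ is bounded and outer. So the last integral has infimum zero.
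\end{proof}

We now decompose the cost of an arbitrary effort. Put $p=\eta\kappa/\alpha$, $b_0=v(\alpha-\eta\kappa)^+$, and
\[
\xi_t=b+U_t,\qquad y_t=\log\xi_t,\qquad q_t=\frac{r_t}{\xi_{t-}},\qquad J_t=\log(\mu*e^y)_t-(\mu*y)_t .
\]
Jensen's inequality gives $J\ge0$. Since $r=e^x\,\mu*\xi$, we have, for almost every $t$,
\begin{equation}\label{xid}
x_t=\log q_t-J_t+(y-\mu*y)_t .
\end{equation}
We also set
\[
I(q)=q-1-\log q,\qquad G(\xi)=1-\frac\xi\alpha\int\frac{(1+\alpha\ell/\xi)^p-1}p\ud F ,
\]
where the integrand is $\log(1+\alpha\ell/\xi)$ if $p=0$. For $\xi\ge b$,
\begin{equation}\label{G}
G(\xi)=\frac{v(\alpha-\eta\kappa)}\xi+O(\xi^{-2}),\qquad G(\xi)\le\frac{b_0}{\xi+b_0}.
\end{equation}
The first relation is Taylor's formula, and the second is Bernoulli's inequality if $p\ge1$. If $p<1$, note that $1-G(\xi)$ is the mean of $(1+s/\xi)^{p-1}$ for the probability density $\alpha^{-1}F(\alpha\ell>s)$ on $s>0$, which has mean $\alpha v$. Therefore
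\[
1-G(\xi)\ge(1+\alpha v/\xi)^{p-1}\ge(1+b_0/\xi)^{-1}.
\]

\begin{proposition}\label{dec}
Let $\QQ$ be the measure on $\mathcal F_T$ given by Proposition \ref{gir} under which the compensator is $(1+\alpha\ell(z)/\xi_{t-})^p\,r_tF(\mathrm dz)\ud t$. For $\varepsilon>0$ and $\delta\in(0,1)$ there is a constant $C$, independent of $T$ and $\bu$, such that
\begin{equation}\label{basic}
\begin{split}
T(\rho_T(\bu)-k_c)+C\ge\E^\QQ\int_0^T\Big\{&B(x)+\kappa J+\kappa\Big(I(q)+\frac b\xi-qG(\xi)\Big)\\
&+c_2(u^{(2)})+(1-\delta)\varepsilon\bar z\gamma_2(u^{(2)})\,r\Big\}\ud t .
\end{split}
\end{equation}
\end{proposition}

\begin{proof}
For $\eta>0$, Jensen's inequality gives $T\rho_T(\bu)\ge\E^\QQ[C^\bu_T-\eta^{-1}\log(\mathrm d\QQ/\mathrm d\PP^\bu)]$. Explicitly,
\[
T\rho_T(\bu)\ge\E^\QQ\Big[C_T^\bu-\frac\kappa\alpha\sum_{t\le T}\Delta y_t+\kappa\int_0^Tq\,(1-G(\xi))\ud t\Big].
\]
For $\eta=0$ this holds with equality, by compensation. Now
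\[
\sum_{t\le T}\Delta y_t=y_T-y_0+\alpha\int_0^T(1-b/\xi)\ud t,
\]
and the expected losses under $\QQ$ are at least $\varepsilon\bar z\,\E^\QQ\int_0^T\gamma_2r\ud t$. Inserting $k(x)=k_c+B(x)-\kappa x$ and \eqref{xid}, we obtain \eqref{basic} with $\delta=0$ and with $C$ replaced by
\[
\E^\QQ\Big[\frac\kappa\alpha(y_T-y_0)+\kappa\int_0^T\mu((T-t,\infty))\,(y_t-y_0)\ud t\Big].
\]
For every $\delta'>0$ we have $y_t-y_0=\log(1+U_t/b)\le\min\{U_t/b,\ \delta'U_t+C_{\delta'}\}$. Also $\mu((s,\infty))\le\delta'b$ for large $s$. So the last expectation is at most $C_1\delta'\,\E^\QQ[U_T+\int_0^TU\ud t]+C'_{\delta'}$. By \eqref{U}, $\E^\QQ[U_T+\int_0^TU\ud t]\le C_2\,\E^\QQ\int_0^Tr\ud t$. As $\gamma_2$ is bounded away from zero, it remains to take $\delta'$ small.
\end{proof}

\begin{theorem}[Lower bound]\label{lower}
If $b\ge b_0$, then $\rho^-(\varepsilon)>k_c$ for every $\varepsilon>0$. If $b>b_0$, then $\rho^-(\varepsilon)\ge k_c+(1-o(1))m_\varepsilon$ as $\varepsilon\to0$, uniformly in $c_2$.
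\end{theorem}

\begin{proof}
For $a<1$ we have $\inf_q\{I(q)-qa\}=\log(1-a)$. By \eqref{G}, it follows that
\[
I(q)+\frac b\xi-qG(\xi)\ge\frac b\xi-\log\Big(1+\frac{b_0}\xi\Big)\ge\frac{b-b_0}\xi .
\]
Since $r\ge\gamma_1(\bar u_1)\beta$, the first claim follows from \eqref{basic}. Assume from now on that $b>b_0$.

\emph{Step 1: a priori bounds.} The same minimization with $(1-c)I$ in place of $I$ shows that, for some small $c>0$,
\[
I(q)+b/\xi-qG(\xi)\ge c\,(I(q)+1/\xi),\qquad q>0,\ \xi\ge b .
\]
Fix $a_0\in(0,1)$ with $(1+a_0)b_0<b$, and put $\tilde q=(q-1)\one_{\{|q-1|\le a_0\}}$. Decreasing $c$ if necessary, we get
\begin{equation}\label{Ncal}
\mathcal N:=I(q)-I(1+\tilde q)+b/\xi-qG(\xi)\ge c/\xi .
\end{equation}

Fix $\delta\in(0,1)$. Take any sequence $\varepsilon\to0$, along which $c_2$ may vary, and write $R=\varepsilon^{-1/2}$. Choose horizons $T\ge R^2$ and efforts $\bu$ such that $\rho_T(\bu)\le\rho^-(\varepsilon)+\varepsilon$ and the constant in \eqref{basic} is at most $\varepsilon T$. We may pass to subsequences freely, and we may assume that $\rho_T(\bu)\le k_c+m_\varepsilon$. For a process $\Xi$ write
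\[
\av{\Xi}=\frac RT\,\E^\QQ\int_0^T\Xi_t\ud t .
\]
Then \eqref{basic} gives
\begin{equation}\label{apriori}
\av{B(x)+J+I(q)+1/\xi}=O(1),\qquad\text{and hence}\qquad \av{\,|q-1|\,}=o(R).
\end{equation}
Fix $\theta>0$ so small that $\kappa c/(\theta R)\ge m_\varepsilon$ for all $\varepsilon$.

\emph{Step 2: test processes.} Under $\QQ$ write $\mathrm dy_t=D_t\ud t+\mathrm dM_t$, where $M$ is the compensated sum of the jumps of $y$. Taylor's formula gives
\begin{equation}\label{drift}
D=\alpha(q-1)+O((1+q)/\xi)=\alpha\tilde q+O\big(I(q)+1/\xi\big).
\end{equation}
Define a martingale $W$ with $W_0=0$ as follows. On each interval $(i,i+1]$, let
\[
\mathrm dW_t=\one_{\{\xi_{t-}\ge\theta R,\ q_t\le2\}}\ud M_t
\]
up to the first time at which $|W_t-W_i|\ge R^{-1/4}$, and keep $W$ constant on the rest of the interval. The jumps of $W$ and the density $w_t=\mathrm d\langle W\rangle_t/\mathrm dt$ are $O(1/R)$. By Doob's inequality, stopping occurs in a given interval with probability $O(R^{-1/2})$. Where $\mathrm dW=\mathrm dM$, we have $w=2v\alpha^2q\,\xi^{-1}(1+O(1/R))$. Together with \eqref{apriori}, this yields
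\begin{equation}\label{w}
\av{w}=2v\alpha^2\av{\xi^{-1}\one_{\{\xi\ge\theta R\}}}+o(1).
\end{equation}
We may assume that $\av w\to w_\infty$. Our aim is to prove
\begin{equation}\label{claim}
\liminf\,\av{\kappa^{-1}B(x)+J+I(1+\tilde q)}\ge\tfrac12w_\infty\cE_* .
\end{equation}
This is trivial if $w_\infty=0$, so let $w_\infty>0$.

For $\varphi\in C^1([0,\infty))$ with compact support, put $Y^\varphi_t=\int_0^t\varphi(t-s)\ud W_s$. Integration by parts and the It\^o isometry give
\begin{equation}\label{Y}
|Y^\varphi|\le C_\varphi R^{-1/4},\qquad \av{(Y^\varphi)^2}\le C\|\varphi\|^2,\qquad \av{(Y^\varphi)^2}\to w_\infty\|\varphi\|^2 .
\end{equation}
The first bound is uniform over the shifts $\varphi(\cdot+s)$, $s\ge0$. By \eqref{apriori}, it implies
\begin{equation}\label{negl}
\av{(I(q)+J+1/\xi)\,|Y^\varphi|}\to0 .
\end{equation}

\emph{Step 3: the regression kernel.} Since $\av{\tilde q^2}=O(1)$, the functionals $\varphi\mapsto\av{\tilde qY^\varphi}$ are uniformly bounded for the $L^2$ norm. Along a subsequence they converge weakly. We define $g\in\mathcal G$ by
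\begin{equation}\label{r1}
\av{\tilde q\,Y^\varphi}\to w_\infty\int_0^\infty\frac{g'}\alpha\,\varphi\ud t\qquad\text{for all }\varphi .
\end{equation}
By \eqref{drift} and \eqref{negl}, $\av{DY^\varphi}\to w_\infty\int g'\varphi$.

Let $\nabla_sy_t=y_t-y_{t-s}$, and set $D=w=0$ at negative times. For $s'\ge0$ we have $\E^\QQ[Y_t^\varphi\mid\mathcal F_{t-s'}]=Y_{t-s'}^{\varphi(\cdot+s')}$. Also $\mathrm d\langle M,W\rangle=w\ud t$. Hence
\[
\E^\QQ[\nabla_sy_t\,Y^\varphi_t]=\int_0^s\E^\QQ\Big[D_{t-s'}Y^{\varphi(\cdot+s')}_{t-s'}+\varphi(s')\,w_{t-s'}\Big]\ud s' .
\]
The integrand vanishes for $s'$ beyond the support of $\varphi$. We average over $t\in[0,T]$. The boundary terms are $O(R/T)+o(1)$, by \eqref{negl} and $|D|\le C(1+I(q))$. So $\av{\nabla_sy\,Y^\varphi}$ is bounded uniformly in $s$, and
\begin{equation}\label{r2}
\begin{split}
\av{\nabla_sy\,Y^\varphi}&\to w_\infty\int_0^s\Big(\int_0^\infty g'(t)\varphi(t+s')\ud t+\varphi(s')\Big)\ud s'\\
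&=w_\infty\int_0^\infty\big(g(t)-g(t-s)\big)\varphi(t)\ud t .
\end{split}
\end{equation}
By \eqref{xid}, $x=\tilde q+\int\nabla_sy\,\mu(\mathrm ds)+O(I(q)+J)$. Dominated convergence and \eqref{negl} now give
\begin{equation}\label{r3}
\av{x\,Y^\varphi}\to w_\infty\int_0^\infty\Big(\frac{g'}\alpha+g-\mu*g\Big)\varphi\ud t .
\end{equation}

\emph{Step 4: proof of \eqref{claim}.} By Fenchel's inequality, as $Y\to0$,
\[
I(1+\tilde q)\ge\tilde qY-\big(\tfrac12+o(1)\big)Y^2,\qquad \kappa^{-1}B(x)\ge\vartheta\Big(xY-\big(\tfrac12+o(1)\big)Y^2\Big),
\]
uniformly in $\tilde q$ and $x$. Take $Y=Y^\varphi$, use \eqref{Y}, \eqref{r1} and \eqref{r3}, and optimize over $\varphi$. This bounds the lower limits of $\av{I(1+\tilde q)}$ and $\av{\kappa^{-1}B(x)}$ from below by $w_\infty/2$ times the first and the second term of $\cE(g)$.

For the third term let $\psi(s,t)=\sum_ja_j(s)\varphi_j(t)$ be a finite sum, with $a_j$ bounded and $\int a_j\ud\mu=0$. Put $Y_t(s)=\sum_ja_j(s)Y^{\varphi_j}_t$. For large $R$, $(1+Y_t(s))\mu(\mathrm ds)$ is a probability measure. Jensen's inequality for this measure gives
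\[
J_t\ge-\int\nabla_sy_t\,Y_t(s)\,\mu(\mathrm ds)-\big(\tfrac12+o(1)\big)\int Y_t(s)^2\mu(\mathrm ds).
\]
By \eqref{r2}, and because $\psi$ is centered in $s$,
\[
\liminf\av J\ge w_\infty\iint\Big(\psi(s,t)\big(g(t-s)-(\mu*g)(t)\big)-\tfrac12\psi(s,t)^2\Big)\ud t\,\mu(\mathrm ds).
\]
The supremum over $\psi$ is $w_\infty/2$ times the third term of $\cE(g)$. We add the three bounds, and Proposition \ref{quad} gives \eqref{claim}.

\emph{Step 5: conclusion.} By \eqref{w} and \eqref{claim},
\[
\av{B(x)+\kappa J+\kappa I(1+\tilde q)}\ge\kappa v(\alpha-\Sigma)\av{\xi^{-1}\one_{\{\xi\ge\theta R\}}}-o(1).
\]
By \eqref{G} and \eqref{apriori},
\[
\av{\mathcal N\one_{\{\xi\ge\theta R\}}}\ge\big(b-v(\alpha-\eta\kappa)\big)\av{\xi^{-1}\one_{\{\xi\ge\theta R\}}}-o(1).
\]
On $\{\xi<\theta R\}$ we have $\kappa\mathcal N\ge m_\varepsilon$, by \eqref{Ncal} and the choice of $\theta$. Thus \eqref{basic} yields
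\[
R(\rho_T(\bu)-k_c)\ge\av{m_\varepsilon\one_{\{\xi<\theta R\}}+\Big(\frac{\kappa A}\xi+c_2+(1-\delta)\varepsilon\bar z\gamma_2\,q\,\xi\Big)\one_{\{\xi\ge\theta R\}}}-o(1).
\]
Here $A>0$, because $\Sigma\le\alpha$. By the arithmetic-geometric mean inequality, the expression in large parentheses is at least $m_\varepsilon\sqrt{(1-\delta)(q\wedge1)}$. By \eqref{apriori}, the right-hand side is therefore at least $Rm_\varepsilon\sqrt{1-\delta}-o(1)$. Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

We next construct efforts that attain this bound. They keep the claim rate near a target $R$, and correct the target by a linear filter of past surprises.

\begin{definition}\label{strat}
Let $g\in\mathcal G_c$, $R\ge1$ and $u\in[0,\bar u_2]$. Put $f=g+g'/\alpha$ and $\tau=R^{-2/5}$. The effort $\bu^{g,R,u}$ has constant self-insurance $u$, and its self-protection produces the claim rate
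\[
r_t=\min\Big\{\lambda_t,\ \max\big\{\gamma_1(\bar u_1)\lambda_t,\ R(1+V_t)\big\}\Big\},\qquad V_t=\int_{(0,t)}f(t-s)\ud W_s,
\]
where
\[
W_t=\frac\alpha R\Big(\sum_{T_i\le t}\chi_{T_i}\ell(Z_i)-\int_0^t\chi_sr_s\ud s\Big),\qquad \chi_t=\min\Big\{1,\frac{(1+\tau)R}{r_t}\Big\}.
\]
\end{definition}

Between two claims these relations form a Volterra equation for $r$ with a bounded kernel and a Lipschitz nonlinearity. They therefore define a unique predictable effort, which depends only on the past claims.

\begin{theorem}[Upper bound]\label{upper}
Let $\beta>0$ be arbitrary, and fix $g\in\mathcal G_c$ and $C_0>0$. As $R\to\infty$, uniformly in $\varepsilon\le C_0R^{-2}$, $u$ and $c_2$,
\[
\limsup_{T\to\infty}\rho_T(\bu^{g,R,u})\le k_c+c_2(u)+\varepsilon\bar z\gamma_2(u)R+\frac\kappa R\Big(A+v\alpha^2\big(\cE(g)-\cE_*\big)+o(1)\Big).
\]
\end{theorem}

The proof is given in Appendix \ref{app}. The two bounds lead to our main result.

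\begin{theorem}\label{main}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\eta\ge0$.
\begin{itemize}
\item[(i)] If $\beta/n>v(\alpha-\eta\kappa)$, then $A>0$ and, as $\varepsilon\to0$, uniformly in the self-insurance cost $c_2$,
\[
\rho^\pm(\varepsilon)=k_c+(1+o(1))\min_{u\in[0,\bar u_2]}\bigg\{c_2(u)+2\sqrt{\kappa\bar z\,\varepsilon\,\gamma_2(u)\Big(\frac\beta n-v\Sigma+v\eta\kappa\Big)}\bigg\}.
\]
Let $u^*$ be a minimizer, and put
\begin{equation}\label{target}
R^*=\sqrt{\frac{\kappa A}{\varepsilon\bar z\gamma_2(u^*)}} .
\end{equation}
For every $\delta>0$ there is $g\in\mathcal G_c$ such that $\limsup_T\rho_T(\bu^{g,R^*,u^*})\le\rho^-(\varepsilon)+\delta\sqrt\varepsilon$ for all small $\varepsilon$.
\item[(ii)] If $\beta/n<v(\Sigma-\eta\kappa)$, then $\limsup_{\varepsilon\to0}\rho^+(\varepsilon)<k_c$.
\end{itemize}
\end{theorem}

\begin{proof}
In case (i) we have $b>b_0$, so Theorem \ref{lower} applies. Moreover $\varepsilon(R^*)^2$ is bounded, and
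\[
c_2(u^*)+\varepsilon\bar z\gamma_2(u^*)R^*+\kappa A/R^*=m_\varepsilon .
\]
It remains to apply Theorem \ref{upper} with $\cE(g)$ close to $\cE_*$. In case (ii) we have $A<0$. Choose $g$, and then $R$, so that the last term in Theorem \ref{upper} is negative. Take $u=0$ and let $\varepsilon\to0$.
\end{proof}

\begin{remark}
By \eqref{square}, the near-optimal filters are those for which $1+\alpha\widehat f$ approximates $1/\Phi$ in $L^2(S\ud\omega)$, where $\Phi$ is the outer spectral factor of $S$. They do not depend on the baseline, the claim distribution or the risk aversion. The lower bound holds for all $\mathbb F$-predictable efforts, while the strategies use only the claims.
\end{remark}

\begin{remark}
The constant $\Sigma$ does not depend on $\alpha$, so the smallest admissible $\alpha$ should be used. If $\eta\kappa\ge\alpha$, part (i) covers every baseline. Otherwise Theorem \ref{main} does not cover the range $v(\Sigma-\eta\kappa)\le\beta/n\le v(\alpha-\eta\kappa)$, and we do not know how far into this range the formula extends.
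\end{remark}

\subsection{Some classes of risk models}

Assumption \ref{a1} holds for exponential kernels, gamma kernels of shape at least one, lognormal kernels, and the power laws $C(1+t/t_0)^{-1-a}$ with $a>0$. It is preserved by delays and finite sums, and it imposes no moment condition. It excludes unbounded kernels and kernels with compact support. In (i)--(iii) below we use
\[
\frac1{2\pi}\int_\R\log\frac{\omega^2+a_1^2}{\omega^2+a_2^2}\ud\omega=a_1-a_2,\qquad a_1,a_2\ge0 .
\]

\begin{itemize}
\item[(i)] For $h(t)=n\alpha e^{-\alpha t}$ we have $S=\omega^2/(\alpha^2+\omega^2)$ and $\Sigma=\alpha$. In this Markovian case the curvature $\vartheta$ of the cost plays no role.

\item[(ii)] For $h(t)=n\alpha^2te^{-\alpha t}$, which describes contagion after an incubation period,
\[
\Sigma=\alpha(1+\vartheta)\bigg(2-\sqrt{4-\frac2{1+\vartheta}}\bigg).
\]
This decreases from $(2-\sqrt2)\alpha$ to $\alpha/2$ as $\vartheta$ goes from $0$ to $\infty$. The exponential kernel with the same mass and mean has $\Sigma=\alpha/2$. It therefore gives the wrong coefficient of $\sqrt\varepsilon$ for every $\vartheta$.

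\item[(iii)] If $\gamma_1(u)=e^{-au}$ and $c_1$ is linear, then $\vartheta=0$. Expanding the logarithm gives
\[
\Sigma=\sum_{j\ge1}\frac{\|h^{*j}\|^2}{j\,n^{2j}} .
\]
Thus $\Sigma$ is unchanged when the kernel is delayed. For an exponential kernel delayed by any fixed time, $\Sigma=\alpha$. By Theorems \ref{lower} and \ref{main}, a cost below $k_c$ is then attainable for small claims if and only if $\beta/n<v(\alpha-\eta\kappa)$.

\item[(iv)] For the technology $\gamma_1(u)=e^{-au}$, $c_1(u)=u^2$ considered in \cite{cc}, we have $k_c=(\log n)^2/a^2$, $\kappa=2\log n/a^2$ and $\vartheta=1/\log n$.
\end{itemize}

\section{The value of dynamic prevention and the role of risk aversion}\label{sec:econ}

We first consider pure self-protection by a risk-neutral agent. Here the formula also determines the claim frequency of every asymptotically optimal strategy.

\begin{proposition}
Let $\eta=0$, $\gamma_2\equiv1$ and $b>v\alpha$. As $\varepsilon\to0$, the long-run costs of the best constant effort and of the best dynamic effort are, respectively,
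\[
k_c+2\sqrt{\kappa\bar z\varepsilon\,b}+o(\sqrt\varepsilon)\qquad\text{and}\qquad k_c+2\sqrt{\kappa\bar z\varepsilon\,(b-v\Sigma)}+o(\sqrt\varepsilon).
\]
If $\limsup_T\rho_T(\bu^\varepsilon)=\rho^+(\varepsilon)+o(\sqrt\varepsilon)$, then the lower and upper limits of $\E^{\PP^{\bu^\varepsilon}}[N_T]/T$ as $T\to\infty$ are both equivalent to $\sqrt{\kappa(b-v\Sigma)/(\varepsilon\bar z)}$.
\end{proposition}

\begin{proof}
By the renewal equation for $\E[r_t]$, a constant effort has long-run claim rate $be^x/(1-e^x)$ if $x<0$, and infinite rate otherwise. Minimizing $k(x)+\varepsilon\bar zbe^x/(1-e^x)$ gives the first expression. The second is Theorem \ref{main}.

Let $\nu_\varepsilon$ be a limit point of $\E^{\PP^{\bu^\varepsilon}}[N_T]/T$. For $t>0$, use the effort $\bu^\varepsilon$ in the problem with claim scale $t\varepsilon$. Theorem \ref{main} gives
\[
(t-1)\,\varepsilon\bar z\,\nu_\varepsilon\ge2(\sqrt t-1)\sqrt{\kappa A\bar z\varepsilon}-o(\sqrt\varepsilon).
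\]
Let $\varepsilon\to0$, and then let $t\to1$ from either side.
\end{proof}

\begin{remark}
In the setting of Theorem \ref{main}(i), risk aversion has the same effect as raising $\beta/n$ by $v\eta\kappa$. By \eqref{m}, the self-insurance effort $u^*$ is nondecreasing in $A$, and hence in $\eta$. By \eqref{target}, the target claim rate $R^*$ then increases with $\eta$ as well. A more risk-averse agent thus aims at \emph{more} claims. The reason is that relative fluctuations of the intensity, and with them those of the prevention bill, are smaller at a higher claim rate. This is a dynamic counterpart of the observation in \cite{de} that risk aversion raises self-insurance but need not raise self-protection.
\end{remark}

\begin{remark}
Formula \eqref{target} quantifies the trade-off between the two instruments. Halving the size of the claims by self-insurance multiplies the target frequency by $\sqrt2$. The target loss rate therefore falls only by the factor $\sqrt2$.
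\end{remark}

\appendix
\section{Proof of Theorem \ref{upper}}\label{app}

We work under $\PP^\bu$ for the effort of Definition \ref{strat}. Replacing $\varepsilon$ by $\varepsilon\gamma_2(u)$, we may assume that $u=0$. We may also assume that $\eta>0$. The case $\eta=0$ then follows from Jensen's inequality by letting $\eta\downarrow0$, since the effort does not depend on $\eta$.

The martingale $W$ has jumps of size $O(1/R)$, and
\[
\mathrm d\langle W\rangle_t/\mathrm dt\le\bar w:=2v\alpha^2(1+\tau)/R .
\]
We again write $Y^\varphi_t=\int_0^t\varphi(t-s)\ud W_s$. We use the convex functions
\[
\Theta(y)=\int_0^{|y|}(s\wedge6\tau)\ud s,\qquad \Upsilon(y)=\int_0^{|y|}(s\wedge1)\ud s .
\]
Since $\sqrt\Theta$ is concave and increasing on $[0,\infty)$, it is subadditive. Hence, for $\delta>0$,
\begin{equation}\label{sub}
\Theta(y+y')\le(1+\delta)\Theta(y)+(1+1/\delta)\Theta(y').
\end{equation}

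\begin{lemma}\label{expo}
Fix $\theta>0$. As $R\to\infty$, uniformly in $T$ and in $\varphi$ from a bounded subset of $L^1\cap L^\infty$,
\begin{align*}
\frac1{\theta T}\log\E\exp\Big(\theta\int_0^T\Theta(Y_t^\varphi)\ud t\Big)&\le\frac{v\alpha^2\|\varphi\|^2+o(1)}R,\\
\frac1{\theta T}\log\E\exp\Big(\theta\int_0^T(1+Y_t^\varphi)\one_{\{Y^\varphi_t>\tau/3\}}\ud t\Big)&=o(1/R).
\end{align*}
\end{lemma}

\begin{proof}
Let $\Psi\ge0$ have a bounded Lipschitz derivative. Let $\varpi$ be a bounded nondecreasing Lipschitz function equal to $1$ on $(-\infty,0]$. Put
\[
Y_{t,s}=\int_0^t\varphi(s-s')\ud W_{s'},\qquad \mathcal K_t=\theta\int_0^T\varpi(s-t)\Psi(Y_{t,s})\ud s .
\]
Then $\mathcal K_T=\theta\int_0^T\Psi(Y_s^\varphi)\ud s$. In both applications below the jumps of $\mathcal K$ are $o(1)$, so we may use $e^j\le1+j+j^2$. The chain rule and Taylor's formula show that $\exp(\mathcal K_t-\int_0^t\mathcal D_s\ud s)$ is a supermartingale, where
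\[
\mathcal D_t=-\theta\int_t^T\varpi'\,\Psi(Y_{t,s})\ud s+\bar w\bigg(\frac\theta2\int_t^T\varpi\,\varphi^2\,\Psi_2\ud s+\theta^2\Big(\int_t^T\varpi\,|\varphi|\,\Psi_1\ud s\Big)^2\bigg).
\]
Here $\varpi$, $\varpi'$ and $\varphi$ are evaluated at $s-t$, and $\Psi_i$ is the essential supremum of $|\Psi^{(i)}|$ within distance $C/R$ of $Y_{t,s}$.

For the first bound take $\Psi=\Theta$ and $\varpi=1$. Then $\mathcal K_0=0$ and $\mathcal D\le\bar w\,(\theta\|\varphi\|^2/2+O(\tau^2))$.

For the second take
\[
\Psi(y)=\log\big(1+e^{L(y-\tau/3)}\big),\qquad L=R^{9/20},\qquad \varpi(s)=1+\int_0^{s^+}|\varphi| .
\]
We have $0\le\Psi'\le L\min\{1,\Psi\}$ and $0\le\Psi''\le L^2\Psi$. For large $R$, both $\Psi_1^2$ and $\Psi_2$ are therefore at most $2L^2\Psi(Y_{t,s})$. By the Cauchy--Schwarz inequality,
\[
\mathcal D_t\le(-\theta+CL^2/R)\int_t^T|\varphi(s-t)|\,\Psi(Y_{t,s})\ud s\le0 .
\]
Finally $\mathcal K_0\le CT\exp(-R^{1/20}/3)$, and $(1+y)\one_{\{y>\tau/3\}}\le4\Psi(y)$. As $\theta$ is arbitrary, the claim follows.
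\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $\delta\in(0,1)$. Put $Y=Y^g$ and
\[
\zeta=U/R-1,\qquad a=r/R-1,\qquad e=\zeta-Y,\qquad d=a-V .
\]
Thus $d$ vanishes unless one of the constraints on the effort binds. At negative times $\zeta=e=-1$ and $Y=0$. A bar over a process denotes convolution with $\mu$. With $\sigma=\bar\zeta+b/R$, we have $\lambda=nR(1+\sigma)$, so that
\begin{equation}\label{clip}
1+a\ \text{ is the projection of }\ 1+V\ \text{ onto }\ [\,n_0(1+\sigma),\,n(1+\sigma)\,].
\end{equation}
At a claim with mark $z$, the process $\zeta$ jumps by $\alpha\ell(z)/R$ and $e$ jumps by $(1-\chi)\alpha\ell(z)/R$. Since $\mathrm dY=\alpha(V-Y)\ud t+\mathrm dW$, between claims
\[
\dot\zeta=\alpha(a-\zeta)-\alpha r/R,\qquad \dot e=\alpha(d-e)-\alpha(1-\chi)r/R .
\]

\emph{Step 1: a pathwise bound.} Let $\phi(y)=\log(1+y)$ for $|y|\le3\tau$, and continue $\phi$ by its tangent lines. It is concave and increasing, and $\log(1+y)\le\phi(y)$. Also $|\phi'(y)-\phi'(y')|\le(1-3\tau)^{-2}(|y-y'|\wedge6\tau)$, so that
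\begin{equation}\label{breg}
\phi(y)+\phi'(y)(y'-y)-\phi(y')\le(1-3\tau)^{-2}\,\Theta(y'-y).
\end{equation}
Let $\Pi=K_1\Theta+K_2\Upsilon$, with constants $K_1,K_2$ to be chosen independently of $R$. The process $\alpha^{-1}(\kappa\phi(\zeta)+\Pi(e))$ is bounded below. Let $j_t(z)$ be its jump at a claim with mark $z$, plus $\varepsilon z$. With $\eta'=(1+\delta)\eta$, define
\begin{align*}
\mathcal M_T&=\sum_{T_i\le T}j_{T_i}(Z_i)-\int_0^Tr_t\int\frac{\exp(\eta'j_t)-1}{\eta'}\ud F\ud t,\\
\mathcal S&=r\int\frac{\exp(\eta'j)-1}{\eta'}\ud F-\frac rR\big(\kappa\phi'(\zeta)+(1-\chi)\Pi'(e)\big).
\end{align*}
Then $\E\exp(\eta'\mathcal M_T)\le1$, and the chain rule gives
\begin{equation}\label{path}
C^\bu_T\le C+\mathcal M_T+\int_0^T\Big(k(x)+\mathcal S+\kappa\phi'(\zeta)(a-\zeta)+\Pi'(e)(d-e)\Big)\ud t .
\end{equation}

We estimate the last two terms. By convexity, $\Pi'(e)(d-e)\le\Pi(d)-\Pi(e)$. By \eqref{breg},
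\begin{align*}
\phi'(\zeta)(a-\zeta)&\le\phi(a)-\phi(\zeta)+(1-3\tau)^{-2}\Theta(a-\zeta),\\
-(\mu*\phi(\zeta))_t&\le-\phi(\bar\zeta_t)+(1-3\tau)^{-2}\int\Theta(\zeta_{t-s}-\bar\zeta_t)\mu(\mathrm ds).
\end{align*}
Since $\phi(\zeta)\ge\phi(-1)$, we have $\int_0^T\phi(\zeta)\ud t\ge\int_0^T\mu*\phi(\zeta)\ud t$. Finally, for $\Psi\in\{\Theta,\Upsilon\}$,
\[
\int_0^T\Psi(\bar e)\ud t\le\int_0^T\mu*\Psi(e)\ud t\le\int_0^T\Psi(e)\ud t+\Psi(-1)\int_0^T\mu((t,\infty))\ud t,
\]
and the last term is a deterministic $o(T)$. Now apply \eqref{sub} to
\[
a-\zeta=(V-Y)+(d-e),\qquad \zeta_{t-s}-\bar\zeta_t=(Y_{t-s}-\bar Y_t)+(e_{t-s}-\bar e_t).
\]
If $K_1$ is large enough, depending on $\delta$ and $\kappa$, then for large $R$ inequality \eqref{path} becomes
\begin{equation}\label{path2}
C^\bu_T\le o(T)+\mathcal M_T+\int_0^T\Big\{P_t+\kappa(1+2\delta)\Big(\Theta(V_t-Y_t)+\int\Theta(Y_{t-s}-\bar Y_t)\mu(\mathrm ds)\Big)\Big\}\ud t,
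\end{equation}
where
\[
P=k(x)+\kappa\big(\phi(a)-\phi(\bar\zeta)\big)+\mathcal S-\Theta(e)+K_1\Theta(d)+K_2\big(\Upsilon(d)-\Upsilon(\bar e)\big).
\]

\emph{Step 2: a pointwise bound.} Let $\Gamma=|V|+|Y|+|\bar Y|$ and
\[
P_0=k_c+\varepsilon\bar zR+\frac\kappa R\big(b+v(\eta'\kappa-\alpha)+\delta\big).
\]
We claim that if $K_2$ is large, and then $R$ is large, there is $K_3$ independent of $R$ such that
\begin{equation}\label{point}
P\le P_0+\kappa(\vartheta+\delta)\,\Theta(V-\bar Y)+K_3(1+\Gamma)\one_{\{\Gamma>\tau\}} .
\end{equation}
Since $\phi$ is concave, $\Pi''\le K_1+K_2$, $j=O(1/R)$ and $\varepsilon=O(R^{-2})$, we always have $\mathcal S\le C'(1+a)/R$, with $C'$ depending on $K_1$ and $K_2$. Below, the positive constants $c$ and $C$ do not depend on $K_2$ or $R$. There are four cases.

\emph{(a) $\Gamma\le\tau$ and $d=0$.} Here $a=V$ and $\chi=1$, and by \eqref{clip} the quantity $1+\sigma$ lies in a fixed compact subset of $(0,\infty)$. Since $x=\log(1+V)-\log(1+\sigma)$,
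\[
k(x)+\kappa(\phi(a)-\phi(\bar\zeta))\le k_c+B(x)+\kappa\big(\phi(\sigma)-\phi(\bar\zeta)\big)\le k_c+B(x)+\frac{\kappa b+o(1)}R .
\]
Moreover $x=V-\bar Y+O(|\bar e|+\tau^2)$ and $\tau^4=o(1/R)$. We have $B(x)=\frac12\kappa\vartheta x^2+o(x^2)$ near zero and $B(x)\le Cx^2$ everywhere. Hence
\[
B(x)\le\kappa(\vartheta+\delta)\Theta(V-\bar Y)+C\,\Upsilon(\bar e)+o(1/R),
\]
and the middle term is absorbed by $-K_2\Upsilon(\bar e)$.

If $|e|\le\tau$, then $\phi$ is the logarithm at $\zeta$ both before and after a claim. Taylor's formula gives
\[
\mathcal S=\varepsilon\bar zR+\frac{\kappa v(\eta'\kappa-\alpha)+o(1)}R .
\]
If $|e|>\tau$, then $\Theta(e)\ge\tau^2/2$ and $R\tau^2\to\infty$. So $\mathcal S-\Theta(e)$ is smaller than this expression. In both cases \eqref{point} holds.

\emph{(b) $\Gamma\le\tau$ and $d>0$.} Here $1+a=n_0(1+\sigma)>1+V$. Thus $\bar e\ge c$ and $0<d\le n_0\bar e$, which gives
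\[
\Upsilon(d)-\Upsilon(\bar e)\le-(1-n_0)\Upsilon(\bar e)\le-c(1+\bar e).
\]
The other terms of $P$ are at most $C(1+\bar e)$. So $P\le0\le P_0$ for large $K_2$ and $R$.

\emph{(c) $\Gamma\le\tau$ and $d<0$.} Here $1+a=n(1+\sigma)<1+V$. There is no self-protection, so $k(x)=0$. We have $\bar e\le-c$, both $|d|$ and $|\bar e|$ are at most $1+\tau$, and $d-\bar e=(n-1)(1+\sigma)+O(\tau)$. Therefore
\[
\Upsilon(d)-\Upsilon(\bar e)\le-c(1+\sigma)+C\tau,\qquad \phi(a)-\phi(\bar\zeta)\le C(1+\sigma),\qquad \Theta(d)\le C\tau .
\]
For large $K_2$ we get $P\le o(1)$ as $R\to\infty$, whereas $P_0\to k_c>0$.

\emph{(d) $\Gamma>\tau$.} By \eqref{clip}, $|d|\le n_0|\bar e|+C(1+\Gamma)$. Hence
\[
\Upsilon(d)-\Upsilon(\bar e)\le-(1-n_0)|\bar e|+C(1+\Gamma).
\]
The other terms of $P$ are at most $C(1+\Gamma+|\bar e|)$. So $P\le K_3(1+\Gamma)$ for large $K_2$ and a suitable $K_3$. This proves \eqref{point}.

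\emph{Step 3: conclusion.} By \eqref{path2} and \eqref{point}, $C^\bu_T\le TP_0+o(T)+\mathcal M_T+\Xi_T$, where
\begin{align*}
\Xi_T=\int_0^T\Big\{&\kappa(1+2\delta)\Big(\Theta(V_t-Y_t)+\int\Theta(Y_{t-s}-\bar Y_t)\mu(\mathrm ds)\Big)\\
&+\kappa(\vartheta+\delta)\Theta(V_t-\bar Y_t)+K_3(1+\Gamma_t)\one_{\{\Gamma_t>\tau\}}\Big\}\ud t .
\end{align*}
H\"older's inequality and $\E\exp(\eta'\mathcal M_T)\le1$ give, with $\theta=\eta(1+1/\delta)$,
\[
\limsup_{T\to\infty}\rho_T(\bu)\le P_0+\sup_T\frac1{\theta T}\log\E\exp(\theta\,\Xi_T).
\]
For almost every $t$, the three arguments of $\Theta$ in $\Xi_T$ are of the form $Y_t^\varphi$, with $\varphi$ equal to
\[
g'/\alpha,\qquad g(\cdot-s)-\mu*g,\qquad g'/\alpha+g-\mu*g .
\]
These are the three kernels in $\cE(g)$, and they are bounded in $L^1\cap L^\infty$ uniformly in $s$. Moreover
\[
(1+\Gamma)\one_{\{\Gamma>\tau\}}\le3\sum_\varphi(1+Y^\varphi)\one_{\{Y^\varphi>\tau/3\}},
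\]
where $\varphi$ runs over $\pm f$, $\pm g$ and $\pm\mu*g$. We separate the terms of $\Xi_T$ by H\"older's inequality, and treat the integral over $s$ by the convexity of $\log\E\exp$. The leading terms in Lemma \ref{expo} do not depend on the exponent, so the bounds add:
\[
\sup_T\frac1{\theta T}\log\E\exp(\theta\,\Xi_T)\le\frac\kappa R\big(v\alpha^2\cE(g)+C_g\delta+o(1)\big),
\]
with $C_g$ independent of $\delta$. Finally,
\[
b+v(\eta\kappa-\alpha)+v\alpha^2\cE(g)=A+v\alpha^2\big(\cE(g)-\cE_*\big).
\]
Since $\delta$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
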